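# A Sharp Threshold for Uniform Error Bounds in Quadratic Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong a uniform error bound a hard bilevel program can have. Our programs have an affine upper level objective, bounded polyhedral constraint sets, and a quadratic lower level objective $g$, scaled so that $g+\|y\|^2$ is convex in $y$. Let $V$ be the lower level value function. Suppose that the distance to the lower level solution set is at most $\delta(g-V)^\theta$, uniformly in the upper level variable. For $\theta=1/2$ the problem is NP-complete when $\delta=1$, and we construct examples showing that it is $\Sigma_2^p$-hard for every fixed $\delta>1$. For fixed $\theta\in(1/2,1]$ it is only $\Theta_2^p$-complete, provided that $\delta$, the diameter of the upper level polytope, and the magnitude and Lipschitz constant of $V$ are polynomially bounded. Hence, unless the polynomial hierarchy collapses, no polynomial time reformulation within this class gives every program a uniformly weak sharp minimum with polynomially bounded constants.

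**Key words:** bilevel programming, error bound, weak sharp minimum, quadratic growth, exact penalty, polynomial hierarchy.

**AMS subject classification:** 90C20, 90C26, 90C60, 68Q17

## 1 Introduction

We study the *bilevel programming problem*

$$\text{BLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ \ y\in S(x):=\arg\min\{g(x,y'):y'\in U(x)\},$$

where $f$ is affine, $X\subset R^n$ is a nonempty polytope given by linear inequalities, and

$$g(x,y)=\langle y,Qy\rangle+\langle Cx+c,y\rangle,\qquad U(x)=\{y\in R^m:Ax+By\le b\}.$$

The leader chooses $x$ and then selects among the optimal replies $y$ of the follower. Throughout, the data are rational, $U(x)$ is nonempty and bounded for each $x\in X$, and $Q$ is symmetric with

$$Q+I\ \text{ positive semidefinite}. \tag{1}$$

Condition (1) only fixes the scale of $g$, so the follower's problem may be nonconvex. We write $V(x)$ for its optimal value and put

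$$\mathrm{Gr}\,U=\{(x,y):x\in X,\ y\in U(x)\},\qquad \Gamma(x,y)=g(x,y)-V(x),\qquad d_S(x,y)=\mathrm{dist}(y,S(x)).$$

Distances are Euclidean.

Ye, Zhu and Zhu [19, Theorem 3.2] proved that a residual which bounds $d_S$ uniformly in $x$ is an exact penalty. They obtained the linear bound $d_S\le\delta\Gamma$, called a *uniformly weak sharp minimum*, for linear followers [19, Proposition 4.6]. They obtained square root bounds for pseudo strongly monotone followers [19, Propositions 4.3 and 4.4]. Their penalty theorem needs neither convexity nor monotonicity. We therefore ask how far into nonconvex bilevel programming one can go with the bound

$$\mathrm{EB}(\theta,\delta)\qquad\qquad d_S(x,y)\le\delta\,\Gamma(x,y)^\theta\qquad\forall (x,y)\in\mathrm{Gr}\,U.$$

A program that violates this bound does not settle the question, because a reformulation with new variables might satisfy it. To cover reformulations, we classify the *decision problem*: does BLP have a feasible point with $f\le0$? The error bound is a promise. Algorithms need be correct only on instances satisfying it, and reductions must produce only such instances. Recall that $\mathrm{NP}\subset\Theta_2^p\subset\Sigma_2^p$, where $\Theta_2^p$ is polynomial time with logarithmically many queries to an NP oracle. We prove the following.

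1. Under $\mathrm{EB}(1/2,1)$ the decision problem is NP-complete (Theorem 2.1).
2. Under $\mathrm{EB}(\theta,\delta)$ with fixed $\theta\in(1/2,1]$ it is $\Theta_2^p$-complete, provided that $\delta$, $\mathrm{diam}\,X$, $\max|V|$ and the Lipschitz constant of $V$ are polynomially bounded (Theorem 3.1).
3. Under $\mathrm{EB}(1/2,\delta)$ it is $\Sigma_2^p$-hard for every fixed $\delta>1$, even with these polynomial bounds (Theorem 5.1).

The third statement is the main result. By the first two, both its constant and its exponent are best possible in this setting, unless the polynomial hierarchy collapses.

Bilevel programs are known to be $\Sigma_2^p$-hard with binary variables [10] and with continuous variables and polynomial data [4]. Restricted integer classes are treated in [18]. These results impose no uniform error bound. Henrion and Surowiec [9] discuss how restrictive partial calmness is for a given convex follower. Kalmoun [11] finds sharp penalty parameters for strongly monotone followers.

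Our upper bounds start from two known facts about weakly convex functions. Quadratic growth that dominates the negative curvature, which is the case $\delta<1$, excludes nonoptimal stationary points [12]. Sharp growth excludes them near the solution set [6].

The closest lower bounds concern single level problems. They are the hardness of testing local optimality [14], the inapproximability of quadratic programming and norm maximization [3, 5], and Paradise's hard formulas in which nearly satisfying assignments are close to satisfying ones, up to a constant factor [15]. Here that factor must tend to one. We achieve this by a direct construction that does not use the PCP theorem. To our knowledge the resulting threshold is new even for single level quadratic programs (Corollary 6.2).

Sections 2 and 3 prove the first two statements. Section 4 constructs a polyhedral cone, from which Section 5 builds the hard programs. Section 6 gives consequences and examples.

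## 2 Square root bounds with modulus at most one

In this section we show that under $\mathrm{EB}(1/2,1)$ lower level optimality can be tested by linear programming. We use the gap function

$$G_0(x,y)=\max\{\langle\nabla_yg(x,y),y-y'\rangle:y'\in U(x)\}.$$

A point $y\in U(x)$ is *stationary* if $G_0(x,y)=0$. The stationary points are the follower's admissible replies in the generalized bilevel problem of [19] with $F=\nabla_y g$.

**Lemma 2.1** *Let $(x,y)\in\mathrm{Gr}\,U$, let $y^*$ be a point of $S(x)$ nearest to $y$, and put $d=y^*-y$. Then*

$$\Gamma(x,y)=\|d\|^2-\langle\nabla_yg(x,y),d\rangle-\langle d,(Q+I)d\rangle\le d_S(x,y)^2+G_0(x,y). \tag{2}$$

**Proof.** The equality is the Taylor expansion of $g(x,\cdot)$ at $y$. The inequality follows from (1) and the definition of $G_0$. ■

If $\mathrm{EB}(1/2,\delta)$ holds with $\delta<1$, then (2) gives $d_S\le\delta(1-\delta^2)^{-1/2}\sqrt{G_0}$. Stationary points are then optimal, as in [12]. The endpoint $\delta=1$ requires one more test.

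**Proposition 2.1** *Assume $\mathrm{EB}(1/2,1)$. Let $(x,y)\in\mathrm{Gr}\,U$, and let $J_0$ index the lower level constraints active at $(x,y)$. The following are equivalent:*

*(a) $y\in S(x)$;*

*(b) $y$ is a local minimizer of $g(x,\cdot)$ on $U(x)$;*

*(c) $y$ is stationary, and $d=0$ is the only solution of*

$$(Q+I)d=0,\qquad\langle\nabla_yg(x,y),d\rangle=0,\qquad B_{J_0}d\le0. \tag{3}$$

**Proof.** Clearly (a) implies (b). A local minimizer is stationary. If $d$ solves (3), then for small $t>0$ the point $y+td$ is feasible and $g(x,y+td)=g(x,y)-t^2\|d\|^2$. So (b) implies (c).

Assume (c) and take $d$ as in Lemma 2.1. The two terms subtracted in (2) are nonnegative, while $\Gamma\ge\|d\|^2$ by the error bound. Both terms therefore vanish. By (1), $d$ solves (3), so $d=0$. ■

**Theorem 2.1** *Under $\mathrm{EB}(1/2,1)$ the decision problem is NP-complete.*

**Proof.** A certificate is a pair of index sets $J\subset J'$ with two properties.

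(i) There are $(x,y)\in\mathrm{Gr}\,U$ and a vector $\xi$ with positive entries such that the rows in $J'$ are active, $\nabla_yg(x,y)+B_J^\top\xi=0$, and $f(x,y)\le0$.

(ii) The system $(Q+I)d=0$, $B_Jd=0$, $B_{J'}d\le0$ has only the zero solution.

Both can be checked by linear programming. For a point as in (i), every solution of (3) solves the system in (ii), and the two systems are equivalent when $J'=J_0$. By Proposition 2.1, a certificate implies that the answer is yes. Conversely, if the answer is yes, take $J'=J_0$ and let $J$ be the support of a Kuhn-Tucker multiplier.

For hardness, let $w_1,\dots,w_n$ be an instance of PARTITION. Take

$$X=\{x\in[-1,1]^n:\textstyle\sum_i w_ix_i=0\},\qquad U(x)=\{y\in[0,1]^n:y\ge x\},\qquad g=\sum_i y_i.$$

Then $S(x)=\{x^+\}$, where $x_i^+=\max\{x_i,0\}$, and $d_S^2\le\Gamma$. At feasible points, $f=\sum_i(1-2y_i+x_i)$ equals $\sum_i(1-|x_i|)$. So the answer is yes exactly when a partition exists. ■

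## 3 Error bounds with exponent above one half

In this section we show that when $\theta>1/2$, global optimality of the follower has to be established at only one value of $x$. Stationarity then carries it across $X$.

**Definition 3.1** Let $L$ be a positive integer. BLP is *$L$-bounded* if $\mathrm{diam}\,X\le L$, $|V|\le L$ on $X$, and $V$ is Lipschitz on $X$ with constant $L$.

**Lemma 3.1** *Assume $\mathrm{EB}(\theta,L)$ with $\theta>1/2$ and $L\ge1$. Put $\nu=\frac13L^{-\lceil2/(2\theta-1)\rceil}$. At every stationary point, either $\Gamma=0$ or $\Gamma\ge3\nu$.*

**Proof.** By (2), $\Gamma\le d_S^2\le L^2\Gamma^{2\theta}$. If $\Gamma>0$, this gives $\Gamma^{2\theta-1}\ge L^{-2}$. ■

**Theorem 3.1** *Fix $\theta\in(1/2,1]$. Consider instances, given together with an integer $L$ in unary, that are $L$-bounded and satisfy $\mathrm{EB}(\theta,L)$. On these instances the decision problem is $\Theta_2^p$-complete.*

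**Proof.** We first show that short rational witnesses exist. For an index set $J$, let $Z_J$ consist of the triples $(x,y,\xi)$ such that $(x,y)\in\mathrm{Gr}\,U$, the rows in $J$ are active, $\xi\ge0$, and $\nabla_yg(x,y)+B_J^\top\xi=0$. The projections of these rational polyhedra make up the set of stationary pairs. Since $\Gamma$ is continuous and $Z_J$ is convex, Lemma 3.1 shows that $\Gamma$ vanishes everywhere on $Z_J$ or nowhere on it.

A nonempty rational polyhedron contains a point of polynomial encoding length [16, Chapter 10]. So if the answer is yes, some feasible $(x,y)$ with $f\le0$ has polynomial length. Likewise, for rational $x\in X$, the set $S(x)$ contains a point of length polynomial in the lengths of $x$ and the instance.

Compute a rational point $x_0\in X$. By the preceding paragraph, the question whether $V(x_0)\le v$ can be put to an NP oracle. Binary search over the multiples of $\nu$ in $[-L,L]$ uses $O(\log(2L))$ queries and finds $v$ with $V(x_0)\le v\le V(x_0)+\nu$.

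Put $M=L^2/\nu$, an integer polynomial in $L$. For $x\in X$ write $x_j=x_0+(j/M)(x-x_0)$. The last query asks whether there are $x\in X$ and $y_0,\dots,y_M$, within the above bounds on length, such that each $y_j$ is stationary for $x_j$ and

$$g(x_0,y_0)\le v,\qquad g(x_j,y_j)\le g(x_{j-1},y_{j-1})+\nu\quad(1\le j\le M),\qquad f(x,y_M)\le0. \tag{4}$$

This is an NP query. Note that $|V(x_j)-V(x_{j-1})|\le\nu$. If the instance has answer yes, suitable points $y_j\in S(x_j)$ therefore satisfy (4).

Conversely, suppose the query has answer yes. Then $\Gamma(x_0,y_0)\le\nu$, so $y_0\in S(x_0)$ by Lemma 3.1. If $y_{j-1}\in S(x_{j-1})$, then $\Gamma(x_j,y_j)\le2\nu$, so $y_j\in S(x_j)$. Thus $y_M\in S(x)$. This proves membership in $\Theta_2^p$.

For hardness we use the following result of [8]: it is $\Theta_2^p$-complete to decide whether a given vertex of a graph lies in some vertex cover of minimum size. Let the vertices be $1,\dots,m$, let the given vertex be $1$, and let $\tau$ be the minimum size of a cover. Take $X=\{0\}$, $f=1-y_1$, and

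$$U=\{y\in[0,1]^m:y_i+y_j\ge1\text{ for all edges }ij\},\qquad g=\sum_iy_i(1-y_i)+\tfrac14\sum_iy_i.$$

Round $y\in U$ to the nearest 0-1 vector $\hat y$, rounding halves up. Then $\hat y$ is a cover and $y_i(1-y_i)\ge|y_i-\hat y_i|/2$. Hence

$$4g(y)-\tau\ge\|y-\hat y\|_1+\Big(\sum_i\hat y_i-\tau\Big).$$

So $V=\tau/4$, the set $S$ consists of the minimum covers, and $d_S\le4m\Gamma$. Since $\Gamma\le m$, the hypotheses hold with $L=4m^2$. ■

**Remark 3.1** The proof uses the convexity of $X$ and the unary encoding of $L$. We make no claim about disconnected sets $X$ or exponentially large constants.

## 4 A polyhedral cone associated with a formula

In this section we associate with a Boolean formula a cone of polynomial size. Satisfying assignments give unit vectors of the cone. We show that a normalized element $z$ of the cone dominates one of these unit vectors with a weight of almost $|z|^2$, unless $|z|$ is small.

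The ingredients are classical: the low degree extension [1], the coordinate by coordinate propagation of a disagreement used in the sum-check protocol [13], the local polytope of linear programming decoding [7], and one round of lift-and-project [2].

Let $\psi$ be a formula in conjunctive normal form with $N\ge4$ variables and at most three literals per clause. Fix a rational $\epsilon\in(0,1]$ and put

$$\gamma=\epsilon^2/100,\qquad h=\big\lceil\sqrt{\log_2N}\,\big\rceil.$$

Let $k$ be the least even integer with $h^k\ge N$, and let $q$ be the least prime with $q\ge kh/\gamma$. Then $k=O(\log N/\log\log N)$ and $\log q=O(\log\log N)$. Therefore

$$q^k=N^{O(1)},\qquad q^h=N^{O(1)}. \tag{5}$$

Let $\mathbb F$ be the field with $q$ elements and let $\Omega=\mathbb F^k$. Choose distinct points $v_1,\dots,v_N$ in the grid $\{0,\dots,h-1\}^k$. A *line* is a subset of $\Omega$ obtained by fixing all coordinates but one. For a line $\ell$, let $\Pi_\ell$ be the set of functions $\ell\to\mathbb F$ that are polynomials of degree less than $h$ in the free coordinate.

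A *word* is a function $s:\Omega\to\mathbb F$ such that $s|_\ell\in\Pi_\ell$ for all lines $\ell$, and $(s(v_1),\dots,s(v_N))$ is a 0-1 vector satisfying $\psi$. By interpolation on the grid, every satisfying assignment extends to a word.

On $R^{\Omega\times\mathbb F}$ we use the inner product and norm

$$[z,z']=q^{-k}\sum_{v,a}z(v,a)z'(v,a),\qquad|z|^2=[z,z].$$

For a word $s$, let $e_s(v,a)$ be $1$ if $a=s(v)$ and $0$ otherwise. Thus $|e_s|=1$.

**Definition 4.1** The cone $K_0$ consists of the arrays $z\ge0$ with the following properties.

(i) The sum $t=\sum_az(v,a)$, called the *mass* of $z$, does not depend on $v$.

(ii) For each line $\ell$ there are weights $\lambda_\ell(\pi)\ge0$, $\pi\in\Pi_\ell$, with

$$z(v,a)=\sum_{\pi:\,\pi(v)=a}\lambda_\ell(\pi)\qquad\forall v\in\ell,\ a\in\mathbb F.$$

(iii) $z(v_j,a)=0$ for $1\le j\le N$ and $a\notin\{0,1\}$.

(iv) For each clause, $\sum z(v_j,a)\ge t$, where the sum runs over its literals "variable $j$ equals $a$".

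**Definition 4.2** The cone $K$ consists of the arrays $z$ that have, for every $r\in\Omega$, a decomposition

$$z=\sum_{a\in\mathbb F}z^{r,a},\qquad z^{r,a}\in K_0,\qquad z^{r,a}(r,a')=0\ \text{ for }a'\ne a.$$

Let $\lambda=(\lambda^{r,a}_\ell(\pi))$ list weights as in (ii) for all the arrays $z^{r,a}$. We write $\hat K$ for the set of all pairs $(z,\lambda)$ that arise in this way.

We have $K\subset K_0$, and $|z|\le t$ on $K_0$. The arrays $z^{r,a}$ are linear functions of $\lambda$. So by (5), $\hat K$ is described by a homogeneous linear system that can be written down in polynomial time.

For each pair $(r,\ell)$, we call $(\lambda_\ell^{r,a}(\pi))_{a,\pi}$ a *block* of $\lambda$. A block is a measure of total mass $t$ on $\mathbb F\times\Pi_\ell$. Under it, $a$ has marginal $z(r,\cdot)$, and $\pi(v)$ has marginal $z(v,\cdot)$ for each $v\in\ell$. For a word $s$, let $\lambda_s$ have as its $(r,\ell)$ block the unit mass at $(s(r),s|_\ell)$. Then $(e_s,\lambda_s)\in\hat K$.

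**Lemma 4.1** *Let $z,z'\in K_0$ have mass one and weights $\lambda_\ell,\lambda'_\ell$. Put*

$$D(v)=1-\sum_az(v,a)z'(v,a),\qquad D(\ell)=1-\sum_\pi\lambda_\ell(\pi)\lambda'_\ell(\pi).$$

*Then for every line $\ell$ and every $r\in\ell$,*

$$1-[z,z']\ge(1-\gamma)D(\ell)\ge(1-\gamma)D(r).$$

**Proof.** Draw $\pi,\pi'$ independently from $\lambda_\ell,\lambda'_\ell$. Then $D(\ell)$ is the probability that $\pi\ne\pi'$. For $v\in\ell$, $D(v)$ is the probability that $\pi(v)\ne\pi'(v)$. Hence $D(\ell)\ge D(r)$. Distinct elements of $\Pi_\ell$ agree at fewer than $h$ points, so

$$\frac1q\sum_{v\in\ell}D(v)\ge(1-h/q)D(\ell)\ge(1-h/q)D(r). \tag{6}$$

Take a uniformly random point of $\ell$, and replace its other $k-1$ coordinates, one at a time, by independent uniform elements of $\mathbb F$. Since (6) holds on every line, each replacement retains at least a fraction $1-h/q$ of the expectation of $D$. The final point is uniform on $\Omega$, where the mean of $D$ is $1-[z,z']$. Thus

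$$1-[z,z']\ge(1-h/q)^kD(\ell)\ge(1-\gamma)D(\ell).\qquad■$$

**Lemma 4.2** *Let $z\in K_0$ have mass one, and suppose that $\rho:=(1-|z|^2)/(1-\gamma)<1/3$. Then there is a word $s$ with $z(v,s(v))\ge1-\rho$ for all $v\in\Omega$.*

**Proof.** Lemma 4.1 with $z'=z$ and $\lambda'_\ell=\lambda_\ell$ gives $\sum_\pi\lambda_\ell(\pi)^2\ge1-\rho$ for every line $\ell$. So some $\pi_\ell\in\Pi_\ell$ has weight at least $1-\rho$, and

$$z(v,\pi_\ell(v))\ge1-\rho>2/3\qquad\forall v\in\ell.$$

At most one entry of $z(v,\cdot)$ exceeds $2/3$. Hence $s(v):=\pi_\ell(v)$ does not depend on the line $\ell$ through $v$, and $s|_\ell\in\Pi_\ell$ for all $\ell$.

By (iii), each $s(v_j)$ is $0$ or $1$. By (iv), each clause has a literal with $z(v_j,a)\ge1/3$, and this forces $a=s(v_j)$. So $s$ is a word. ■

The decompositions in Definition 4.2 extend this conclusion to arrays of much smaller norm.

**Proposition 4.1** *Let $z\in K$ have mass $t>0$, and put*

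$$\omega=t-(1+\epsilon)\frac{t^2-|z|^2}{t}.$$

*If $\omega>0$, then there is a word $s$ with $z(v,s(v))\ge\omega$ for all $v\in\Omega$.*

**Proof.** By homogeneity we may assume $t=1$. Put $E=1-|z|^2\in[0,1]$, so that $\omega+(1+\epsilon)E=1$.

The mean over $r\in\Omega$ of $\sum_az(r,a)^2$ is $|z|^2$. Choose $r$ with $\kappa:=\sum_az(r,a)^2\le|z|^2$. The array $z^{r,a}$ has mass $w_a:=z(r,a)$. For $a\ne a'$, the arrays $z^{r,a}$ and $z^{r,a'}$ have disjoint supports at $r$. Lemma 4.1, applied after normalizing their masses, gives

$$[z^{r,a},z^{r,a'}]\le\gamma w_aw_{a'}.$$

This also holds if one of the masses is zero. Therefore $|z|^2\le\sum_a|z^{r,a}|^2+\gamma(1-\kappa)$, and

$$\sum_a\big(w_a^2-|z^{r,a}|^2\big)\le(1-\gamma)(\kappa-|z|^2)+\gamma E\le\gamma E. \tag{7}$$

Every term on the left is nonnegative.

Fix $a$ for which $w:=w_a$ is largest. By Lemma 4.1 with $z'=z$,

$$w\ge\kappa\ge1-\frac{E}{1-\gamma}\ge1-\Big(1+\frac\epsilon2\Big)E=\omega+\frac{\epsilon E}{2}\ge\frac\epsilon4. \tag{8}$$

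The last inequality uses $\omega>0$ and $\omega+(1+\epsilon)E=1$. By (7) and (8), the array $\bar z=z^{r,a}/w$ satisfies

$$\frac{1-|\bar z|^2}{1-\gamma}\le\frac{2\gamma E}{w^2}\le\frac{32\gamma}{\epsilon^2}<\frac13.$$

Let $s$ be the word that Lemma 4.2 gives for $\bar z$. Since $z\ge w\bar z$, we have for all $v$

$$z(v,s(v))\ge w-\frac{2\gamma E}{w}\ge\omega+\frac{\epsilon E}{2}-\frac{8\gamma E}{\epsilon}\ge\omega.\qquad■$$

## 5 Square root bounds with modulus above one

In this section we prove the main result. Let $\psi(u,u')$ be a formula as in Section 4, whose first $n\ge1$ variables form the vector $u$. It is $\Sigma_2^p$-complete to decide whether $\psi(u,\cdot)$ is unsatisfiable for some $u\in\{0,1\}^n$ [17].

In the construction, the signs of $x$ select $u$. The follower searches for a word extending $u$, scaled by $\min_i|x_i|$. This scale vanishes wherever $u$ changes. A square root bound survives the scaling because both $d_S^2$ and the nonlinear part of $g$ are quadratic.

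**Theorem 5.1** *Fix $\delta>1$. From $\psi$ one can construct in polynomial time an instance of BLP with the following properties.*

*(a) $X=[-1,1]^n$, $g$ does not depend on $x$, $Q$ is diagonal with entries in $\{-1,0,1\}$, and the instance is $(6n+2)$-bounded.*

*(b) $\mathrm{EB}(1/2,\delta)$ holds.*

*(c) The optimal value is $0$ if $\psi(u,\cdot)$ is unsatisfiable for some $u$, and $1$ otherwise.*

*(d) For every $\mu>2$, the minimizers of $f+\mu\Gamma$ on $\mathrm{Gr}\,U$ are exactly the solutions of BLP.*

*In particular, the decision problem is $\Sigma_2^p$-hard under $\mathrm{EB}(1/2,\delta)$.*

**Proof.** *The instance.* Choose a rational $\beta\in(0,1/2]$ with

$$\frac{1+2\beta^2}{1-\beta^2}\le\delta^2. \tag{9}$$

Construct $\hat K$ with $\epsilon=\beta^4$. Let $P$ be the number of blocks and put $\eta=\beta^2/(8(q+1)P)$. Then

$$8(q+1)P\eta^2\le\beta^4. \tag{10}$$

The follower's variable is

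$$y=(q^{-k/2}z,\ \beta t,\ \eta\lambda,\ p),\qquad p\in R^n.$$

The scale factors are rational since $k$ is even. We describe $y$ by $(z,t,\lambda,p)$, so that

$$\|y\|^2=|z|^2+\beta^2t^2+\eta^2\|\lambda\|^2+\|p\|^2.$$

For $x\in X=[-1,1]^n$, the set $U(x)$ is defined by requiring that $(z,\lambda)\in\hat K$, that $z$ has mass $t\le1$, and that

$$z(v_i,1)\le p_i,\qquad z(v_i,0)+x_i\le p_i,\qquad p_i\le2\qquad(1\le i\le n). \tag{11}$$

This set is bounded and contains $(0,0,0,x^+)$. The objectives are

$$g=\beta^2t^2-|z|^2+6\sum_ip_i,\qquad f=t+2\sum_i(1-2p_i+x_i).$$

In the coordinates $y$, the matrix $Q$ is diagonal with entries in $\{-1,0,1\}$.

*The candidate solutions.* Fix $x\in X$. Put $u_i=1$ if $x_i\ge0$ and $u_i=0$ otherwise, and let $T=\min_i|x_i|$. Define a number $R=R(x)$ and a set $S_0$ as follows.

- If $\psi(u,\cdot)$ is satisfiable, let $R=T$. Let $S_0$ consist of the points $(Re_s,R,R\lambda_s,x^+)$, where $s$ runs over the words with $s(v_i)=u_i$ for $i\le n$.
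- Otherwise, let $R=0$ and $S_0=\{(0,0,0,x^+)\}$.

In both cases $S_0$ is a nonempty subset of $U(x)$, on which $g$ equals

$$V_0=-(1-\beta^2)R^2+6\sum_ix_i^+.$$

Let $y\in U(x)$ and put $\Gamma_0=g(y)-V_0$. We shall find $y^*\in S_0$ with

$$\|y-y^*\|^2\le\delta^2\Gamma_0. \tag{12}$$

This will prove that $V(x)=V_0$, that $S(x)=S_0$, and that (b) holds.

Put $\Delta=\sum_i(p_i-x_i^+)$. By (11), each term of this sum lies in $[0,2]$. Also

$$t=z(v_i,0)+z(v_i,1)\le2p_i-x_i=|x_i|+2(p_i-x_i^+).$$

From these facts and (11) we obtain

$$\|p-x^+\|^2\le2\Delta,\qquad t\le T+2\Delta,\qquad z(v_i,1-u_i)\le\Delta\quad(1\le i\le n). \tag{13}$$

Put $E=t^2-|z|^2\ge0$ and $H=R^2-t^2+4\Delta$. Then

$$\Gamma_0=(1-\beta^2)R^2+\beta^2t^2-|z|^2+6\Delta=(1-\beta^2)H+E+(2+4\beta^2)\Delta. \tag{14}$$

If $R=T$, then (13) gives

$$(R-t)^2=R^2-t^2+2t(t-R)\le H. \tag{15}$$

Let $\omega$ be as in Proposition 4.1, with $\omega=0$ if $t=0$. Then $\omega\le t\le1$ and

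$$t\omega=t^2-(1+\beta^4)E=(1+\beta^4)|z|^2-\beta^4t^2. \tag{16}$$

*Case 1: $\omega\le\Delta$.* By (16), $|z|^2\le\Delta+\beta^4t^2$. So (14) gives

$$\Gamma_0\ge(1-\beta^2)(R^2+\beta^2t^2)+5\Delta.$$

Take any $y^*\in S_0$. The squared distance between two nonnegative vectors is at most the sum of their squared norms. Moreover $\|\lambda\|^2\le Pt^2$ and $\|\lambda_s\|^2=P$. Using (10) and (13), we get

$$\begin{aligned}\|y-y^*\|^2&\le|z|^2+R^2+(\beta^2+\beta^4)(t^2+R^2)+2\Delta\\&\le(1+2\beta^2)(R^2+\beta^2t^2)+3\Delta.\end{aligned}$$

Now (12) follows from (9).

*Case 2: $\omega>\Delta$.* Proposition 4.1 gives a word $s$ with $z(v,s(v))\ge\omega$ for all $v$. The last inequality in (13) forces $s(v_i)=u_i$ for $i\le n$. Hence $R=T$, inequality (15) applies, and $y^*=(Re_s,R,R\lambda_s,x^+)$ belongs to $S_0$.

We have $[z,e_s]\ge\omega$, and $R\omega\ge t\omega-2\Delta$ by (13). So (16) gives

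$$|z-Re_s|^2\le|z|^2+R^2-2t\omega+4\Delta=H+(1+2\beta^4)E. \tag{17}$$

Next consider the $(r,\ell)$ block of $\lambda$, and let $\sigma$ be its mass outside the atom $(s(r),s|_\ell)$. Any other atom disagrees with $s$ at $r$ or at one of the $q$ points of $\ell$. The marginals of the block therefore give $\sigma\le(q+1)(t-\omega)$. Since also $\sigma\le t$, (16) yields

$$\sigma^2\le(q+1)(1+\beta^4)E\le2(q+1)E.$$

The squared distance from this block to the corresponding block of $t\lambda_s$ is at most $2\sigma^2$. Summing over the blocks and using (10) and (15), we obtain

$$\begin{aligned}\eta^2\|\lambda-R\lambda_s\|^2&\le2\eta^2\|\lambda-t\lambda_s\|^2+2\eta^2P(R-t)^2\\&\le8(q+1)P\eta^2E+2P\eta^2H\le\beta^4(E+H).\end{aligned}$$

Together with (13), (15) and (17), this gives

$$\|y-y^*\|^2\le(1+\beta^2+\beta^4)H+(1+3\beta^4)E+2\Delta\le(1+2\beta^2)(H+E)+2\Delta.$$

By (14), $\Gamma_0\ge(1-\beta^2)(H+E)+2\Delta$. So (12) follows from (9), and (b) is proved. In both cases we have also shown that $\Gamma\ge2\Delta$.

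*Proof of (a).* On each closed orthant of $X$, the function $R$ is either $T$ or zero. It vanishes where orthants meet. So $R$ is Lipschitz on $X$ with constant $1$, and $0\le R\le1$. The formula for $V_0$ now shows that the instance is $(6n+2)$-bounded.

*Proof of (c).* On $\mathrm{Gr}\,U$ we have

$$f=t+2\sum_i(1-|x_i|)-4\Delta. \tag{18}$$

At feasible points of BLP this equals $R+2\sum_i(1-|x_i|)\ge0$. If $\psi(u,\cdot)$ is unsatisfiable, the value $0$ is attained at the vertex with $x_i=2u_i-1$. If there is no such $u$, then $R=T$ on $X$. In that case $f\ge T+2(1-T)\ge1$ at feasible points, with equality at the vertices.

*Proof of (d).* It suffices to show that $f+2\Gamma$ is at least the optimal value on $\mathrm{Gr}\,U$. If that value is $0$, this follows from (18) and $\Gamma\ge2\Delta$. If it is $1$, then $R=T$, and (18) gives

$$f\ge t+2(1-T)-4\Delta\ge1+t^2-T^2-4\Delta=1-H.$$

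By (14) and (15), $2\Gamma\ge H$. ■

**Remark 5.1** The estimates (5) remain valid when $1/\beta$ is bounded by a fixed power of $\log N$. So the theorem also holds with $\delta=1+(\log_2N)^{-j}$, for any fixed positive integer $j$.

## 6 Consequences and examples

In this section we state what the preceding results imply for reformulations and for single level problems. We then illustrate the two thresholds.

By a *reformulation* we mean a polynomial time map from instances of BLP to instances of BLP that preserves the answer to the decision problem. It may change the variables, the constraints and both objectives.

**Corollary 6.1** *Fix $\delta>1$ and $\theta\in(1/2,1]$, and consider the instances of Theorem 5.1.*

*(a) If a reformulation maps all of them to instances satisfying $\mathrm{EB}(1/2,1)$, then the polynomial hierarchy collapses to NP.*

*(b) If a reformulation maps all of them to $L$-bounded instances satisfying $\mathrm{EB}(\theta,L)$, with $L$ polynomial in the input length, then the hierarchy collapses to $\Theta_2^p$.*

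**Proof.** In case (a), Theorems 2.1 and 5.1 give $\Sigma_2^p\subset\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{coNP}$. In case (b), Theorems 3.1 and 5.1 give $\Sigma_2^p=\Theta_2^p$, and this class is closed under complementation. ■

**Remark 6.1** By Theorem 5.1(d), $g-V$ is an exact penalty for these instances with $\mu=3$. So (b) is a limitation of the uniformly weak sharp minimum as a way of proving exactness. It does not limit exact penalization itself.

**Corollary 6.2** *Consider the minimization of a quadratic function $g$ satisfying (1) over a polytope. Let $S$ be the solution set, and assume that*

$$g(y)-\min g\ge\delta^{-2}\,\mathrm{dist}(y,S)^2$$

*on the polytope. Whether a given rational point is a global minimizer can be decided in polynomial time if $\delta\le1$. The question is coNP-hard for every fixed $\delta>1$, even when $\|Q\|\le1$. Both statements also hold for local minimizers.*

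**Proof.** For $\delta\le1$, condition (c) of Proposition 2.1 can be tested by linear programming.

For $\delta>1$, add an unused variable $u_1$ to a given formula, and take the follower's problem of Theorem 5.1 with $n=1$ and $x=1$. If the formula is unsatisfiable, $(0,0,0,1)$ is the global minimizer. Otherwise there is a word $s$ with $s(v_1)=1$. The points $(te_s,t,t\lambda_s,1)$, $0\le t\le1$, are then feasible and have value $6-(1-\beta^2)t^2$. So $(0,0,0,1)$ is not a local minimizer. ■

The first example shows that Proposition 2.1 stops exactly at $\delta=1$.

**Example 6.1** Let $U=[0,1]$ and $g(y)=-y^2+2ay$, where $0\le a<1/2$. Then $S=\{1\}$ and $\Gamma=(1-y)(1+y-2a)$. The least modulus in the square root bound is $\delta=(1-2a)^{-1/2}$.

For $a=0$ we have $\delta=1$. The point $0$ is stationary but not optimal, and the solution $d=1$ of (3) detects this. For $a>0$ the point $0$ is a strict local minimizer that is not global, although $\delta$ can be arbitrarily close to $1$.

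The second example shows why the argument of Section 3 stops at $\theta=1/2$.

**Example 6.2** Let $X=[0,1]$, $U(x)=[0,x]$ and $g=-y^2$. Then $S(x)=\{x\}$ and

$$\Gamma=x^2-y^2\ge(x-y)^2=d_S^2,$$

so $\mathrm{EB}(1/2,1)$ holds. The stationary point $y=0$ has $\Gamma=x^2$, which takes arbitrarily small positive values. Thus Lemma 3.1 has no analogue for $\theta=1/2$. The instances of Theorem 5.1 behave in the same way near the hyperplanes $x_i=0$.
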